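\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hS}{\hat{S}}
\newcommand{\tSig}{\tilde{\Sigma}}
\newcommand{\tK}{\tilde{\mathsf{K}}}

\title{\LARGE \bf A Short Derivation of the Optimal Transport\\
Linear Feedback Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

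\begin{abstract}
In linear Gaussian filtering with a non-singular prior, a particle can be
moved from each posterior to the next by an optimal transport map. Taghvaei
and Mehta showed that, as the time step goes to zero, this procedure yields
an exact filter whose feedback matrix solves a Lyapunov equation. This paper
gives a short proof of their theorem. The particle is described in
coordinates that move with the limiting filter. In these coordinates, a
one-line inequality bounds each optimal step by the skew-symmetric part of
a matrix, and that part is quadratic in the time step. Neither the optimal
map nor the feedback matrix is differentiated, and no Gronwall argument is
needed. The proof includes an explicit error bound on every finite time
interval.
\end{abstract}

\section{INTRODUCTION}

A filter estimates a hidden state $X_t$ from the history $\clZ_t$ of an
observation process. The feedback particle filter (FPF)~\cite{YMM} does so by
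steering a particle $S_t$, and it is called exact when $S_t$ and $X_t$ have
the same conditional distribution given $\clZ_t$. Exactness constrains only
the distribution at each time, so many control laws achieve it.

Taghvaei and Mehta~\cite{TM16} proposed to select one by composing the
optimal transport maps between successive posteriors and letting the time
step $h$ go to zero. Their main result~\cite[Prop.~3]{TM16} concerns the
linear Gaussian model with non-singular prior. It identifies the limit as a
mean-field stochastic differential equation (sde) and asserts that this sde
is exact. Their proof rests on a Taylor expansion of the Gaussian optimal
map, an expression with nested matrix square roots.

The contribution of this paper is a simpler proof of that result. The sde
has an explicit solution, the Kalman mean plus $\Phi_t\eta$, where $\Phi_t$
is a deterministic matrix and the Gaussian vector $\eta$, called the
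\emph{label}, does not change with time. The time stepping process is written
in the same form, with a label that may change. Keeping the label is always
an admissible step, and the optimal step can cost no more. This single
comparison shows that the label changes by $O(h^2)$ per step, and therefore
by $O(h)$ on a finite interval. The observability assumption of~\cite{TM16}
is not used and the process noise may have any covariance, so the later form
of the theorem in~\cite[Prop.~1]{TM21} is covered as well.

The proof draws on two bodies of earlier work.
(i)~Geometry of optimal transport: Viewing the optimal map as the best
relabeling of a given map is Brenier's polar factorization~\cite{Brenier}.
The matrix $\Phi_t$ is the horizontal lift of the covariance curve;
see~\cite{Uhlmann} and~\cite[Prop.~3]{AG}. The inequality used here
(Lemma~\ref{lem:key}) is analogous to perturbation bounds for the orthogonal
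polar factor of a matrix~\cite{Li}.
(ii)~Comparison arguments: Along an absolutely continuous curve of measures,
rescaled optimal displacements converge to the tangent velocity at almost
every time~\cite[Prop.~8.4.6]{AGS}. Stability estimates near a regular
optimal map appear in~\cite{Gigli},~\cite{MBNW}. The closest argument
is in~\cite[Sec.~5]{snap}, which treats a single step of a $C^2$ periodic
gradient field. It also uses the flow as a competitor with the same
marginals, and obtains a third order estimate by way of an auxiliary map.
The use of the flow as a competitor is thus not new. The simplification here
is the direct estimate of the change of label, which needs no auxiliary map
and no time derivative of the velocity field.

Section~\ref{sec:exact} solves the sde and proves exactness.
Section~\ref{sec:ot} recalls the transportation problem.
Section~\ref{sec:sde} states the main result, and Section~\ref{sec:compare}
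compares the proofs. The convergence proof is in the Appendix. Apart from
elementary facts on differential equations, the only result used without
proof is the Kalman-Bucy theorem.

\newP{Notation}
$|x|$ is the Euclidean norm, $\|M\|$ is the operator norm, and
$\|\eta\|_2:=(\E|\eta|^2)^{1/2}$ for a random vector $\eta$. The Gaussian law
with mean $\mu$ and covariance $\Sigma$ is $\NN(\mu,\Sigma)$. The relations
$\succ$ and $\succeq$ refer to the usual order on symmetric matrices.
Stochastic integrals are It\^o integrals, and filtrations are completed.

\section{Exactness and Uniqueness}
\label{sec:exact}

\newP{Linear Gaussian filtering}
The state $X_t\in\R^d$ and the observation $Z_t\in\R^m$ obey
\begin{equation}
\ud X_t=AX_t\ud t+\ud B_t,\qquad \ud Z_t=CX_t\ud t+\ud W_t,
\label{eq:model}
\end{equation}
with $Z_0=0$, $X_0\sim\NN(\hX_0,\Sigma_0)$ and $\Sigma_0\succ0$. The Wiener
processes $B$ and $W$ have covariances $Q\succeq0$ and $I$, and $X_0,B,W$ are
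independent. In~\cite{TM16}, $Q=I$. Write
$\clZ_t:=\sigma(Z_s;\,0\le s\le t)$. As is usual for a particle filter, the
initial particle $S_0\sim\NN(\hX_0,\Sigma_0)$ is drawn independently of $Z$.
These assumptions hold throughout.

\newP{Kalman filter}
Let
\[
\Ricc(\Sigma):=A\Sigma+\Sigma A^\top+Q-\Sigma C^\top C\Sigma .
\]
The Kalman-Bucy theorem~\cite{KB} states that, for all $t\ge0$,
$\PP(X_t|\clZ_t)=\NN(\hX_t,\Sigma_t)$, where
\begin{subequations}
\begin{align}
\ud\hX_t&=A\hX_t\ud t+\Sigma_tC^\top(\ud Z_t-C\hX_t\ud t),
\label{eq:mean}\\
\dot\Sigma_t&=\Ricc(\Sigma_t).
\label{eq:var}
\end{align}
\end{subequations}
The covariance stays positive definite. Indeed, if
$\dot\Psi_t=(A-\frac12\Sigma_tC^\top C)\Psi_t$ and $\Psi_0=I$, then
$\Psi_t^{-1}\Sigma_t\Psi_t^{-\top}$ starts at $\Sigma_0\succ0$ and has
derivative $\Psi_t^{-1}Q\Psi_t^{-\top}\succeq0$.

\newP{Feedback particle filter}
For $\Sigma\succ0$, let $\clG(\Sigma)$ be the solution $G$ of the Lyapunov
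equation
\begin{equation}
G\Sigma+\Sigma G=\Ricc(\Sigma).
\label{eq:lyap}
\end{equation}
In an orthonormal eigenbasis of $\Sigma$, the left side has entries
$(\lambda_i+\lambda_j)G_{ij}$. Hence the solution exists, is unique, and is
symmetric. By Cramer's rule it is a rational, and so continuous, function of
$\Sigma\succ0$. The filter of~\cite{TM16} is
\begin{equation}
\begin{aligned}
\ud S_t={}&A\hS_t\ud t+\tK_t(\ud Z_t-C\hS_t\ud t)\\
&+\clG(\tSig_t)(S_t-\hS_t)\ud t,
\end{aligned}
\label{eq:sde}
\end{equation}
where $\hS_t$ and $\tSig_t$ are the mean and covariance of $S_t$ given
$\clZ_t$, and $\tK_t:=\tSig_tC^\top$. A solution is a continuous process
satisfying~\eqref{eq:sde} for which $\hS_t$ and $\tSig_t$ are continuous
in $t$ and $\tSig_t\succ0$.

Define deterministic matrices $G_t$ and $\Phi_t$ by
\begin{equation}
G_t:=\clG(\Sigma_t),\qquad \dot\Phi_t=G_t\Phi_t,\quad\Phi_0=I.
\label{eq:Phi}
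\end{equation}
As a fundamental matrix, $\Phi_t$ is invertible.

\medskip
\begin{theorem}
{\bf (Explicit solution and exactness)}
Let $\Sigma_0\succ0$, and let $S_0\sim\NN(\hX_0,\Sigma_0)$ be independent of
$Z$. Then
\begin{equation}
S_t=\hX_t+\Phi_t(S_0-\hX_0)
\label{eq:sol}
\end{equation}
is the unique solution of~\eqref{eq:sde}, and
$\PP(S_t|\clZ_t)=\PP(X_t|\clZ_t)$ for all $t\ge0$.
\label{thm:exact}
\end{theorem}

\begin{proof}
Both $\Sigma_t$ and $\Phi_t\Sigma_0\Phi_t^\top$ solve the linear equation
$\dot Y=G_tY+YG_t$ with $Y_0=\Sigma_0$. Therefore
\begin{equation}
\Phi_t\Sigma_0\Phi_t^\top=\Sigma_t .
\label{eq:factor}
\end{equation}
By independence, the process~\eqref{eq:sol} has conditional law
$\NN(\hX_t,\Sigma_t)$, so it is exact. Its differential is
$\ud\hX_t+G_t(S_t-\hX_t)\ud t$, which is then the right side
of~\eqref{eq:sde}.

For uniqueness, take any solution $S$ and regard its moments $\hS,\tSig$ as
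given. Then~\eqref{eq:sde} is a linear equation with additive forcing and
continuous $\clZ_t$-adapted coefficients. Consequently
$S_t=b_t+\tilde\Phi_t(S_0-\hX_0)$, where $b$ solves that equation with
$b_0=\hX_0$, and $\tilde\Phi$ is the fundamental matrix of $\clG(\tSig_t)$.
Both are $\clZ_t$-adapted, so independence gives $\hS_t=b_t$ and
$\tSig_t=\tilde\Phi_t\Sigma_0\tilde\Phi_t^\top$. By~\eqref{eq:lyap}, the last
expression has derivative $\Ricc(\tSig_t)$. Uniqueness for~\eqref{eq:var}
yields $\tSig=\Sigma$ and hence $\tilde\Phi=\Phi$. Since $b=\hS$, the equation
for $b$ is now~\eqref{eq:mean}, and $b=\hX$.
\end{proof}

\section{Background on Optimal Transportation}
\label{sec:ot}

\newP{Problem statement}
Let $\PP_X$ and $\PP_Y$ be laws on $\R^d$ with means $\hX,\hY$ and
covariances $\Sigma_X,\Sigma_Y$, and let $X\sim\PP_X$. A measurable map is
\emph{admissible} if it sends $X$ to a vector $Y\sim\PP_Y$. An admissible map
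is \emph{optimal} if it minimizes the cost
\begin{equation}
\begin{aligned}
\E|Y-X|^2={}&|\hY-\hX|^2+\trace(\Sigma_X+\Sigma_Y)\\
&-2\,\E[(X-\hX)^\top(Y-\hY)].
\end{aligned}
\label{eq:cost}
\end{equation}
Only the last expectation depends on the map. It is referred to as the
\emph{correlation}, and an optimal map maximizes it.

The following fact is classical~\cite{GS}. Its only role here is to ensure
that the maps in the time stepping procedure exist, are unique, and depend
measurably on the observations. A proof is included in
Appendix~\ref{app:gauss}.

\medskip
\begin{proposition}
{\bf (Gaussian marginals)}
If $\PP_X$ and $\PP_Y$ are Gaussian with $\Sigma_X,\Sigma_Y\succ0$, then
$x\mapsto\hY+F(x-\hX)$, with
\[
F:=\Sigma_X^{-1/2}\big(\Sigma_X^{1/2}\Sigma_Y\Sigma_X^{1/2}\big)^{1/2}
\Sigma_X^{-1/2},
\]
is the unique optimal map, up to null sets.
\label{prop:gauss}
\end{proposition}

\section{Optimal Transport sde}
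\label{sec:sde}

\subsection{Time stepping procedure}

Fix a horizon $T<\infty$ and an integer $n\ge1$. Put $h:=T/n$ and $t_k:=kh$.
The procedure of~\cite{TM16} has three steps:
\begin{enumerate}
\item For each observation path, let $T_k$ be the optimal map from
$\PP(X_{t_k}|\clZ_{t_k})$ to $\PP(X_{t_{k+1}}|\clZ_{t_{k+1}})$.
\item Starting from $S^n_0:=S_0$, set
\begin{equation}
S^n_{k+1}:=T_k(S^n_k),\qquad 0\le k<n.
\label{eq:step}
\end{equation}
\item Let $n\to\infty$. The equation satisfied by the limit of
$S^n_{\lfloor t/h\rfloor}$ is called the \emph{optimal transport sde}.
\end{enumerate}

\subsection{Scalar case}

In one dimension the procedure has no discretization error. The proof is in
Appendix~\ref{app:main}.

\medskip
\begin{proposition}
Under the assumptions of Theorem~\ref{thm:exact}, let $d=m=1$, $A=a$, $C=c$
and $Q=1$. The optimal transport sde is
\begin{equation}
\begin{aligned}
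\ud S_t={}&aS_t\ud t+\frac{S_t-\hS_t}{2\tSig_t}\ud t\\
&+\tK_t\Big(\ud Z_t-\frac{cS_t+c\hS_t}{2}\ud t\Big).
\end{aligned}
\label{eq:scalar}
\end{equation}
It is exact, and $S^n_k=S_{t_k}$ almost surely for all $n$ and $k$.
\label{prop:scalar}
\end{proposition}

\subsection{Vector case}

The main result is next. It contains~\cite[Prop.~3]{TM16}, with the sense of
the limit made explicit. The error bound involves three constants:
\[
\beta:=\max_{[0,T]}\|\Phi_t\|,\quad
\rho:=\min_{[0,T]}\|\Phi_t^{-1}\|^{-1},\quad
v:=\max_{[0,T]}\|\dot\Phi_t\| .
\]
By continuity they are finite, and $\rho>0$. The proof is in
Appendix~\ref{app:main}.

\medskip
\begin{proposition}
Consider the model~\eqref{eq:model} with $\Sigma_0\succ0$, and let
$S_0\sim\NN(\hX_0,\Sigma_0)$ be independent of $Z$. The optimal transport sde
is~\eqref{eq:sde}, and it is exact. More precisely, let $S$ be the solution
of~\eqref{eq:sde}. Whenever $vh\le\rho$,
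\begin{equation}
\Big\|\max_{0\le k\le n}|S^n_k-S_{t_k}|\Big\|_2
\le\frac{2\beta v^2T\sqrt{\trace\Sigma_0}}{\rho^2}\;h .
\label{eq:rate}
\end{equation}
Almost surely, $S^n_{\lfloor t/h\rfloor}\to S_t$ uniformly on $[0,T]$ as
$n\to\infty$.
\label{prop:main}
\end{proposition}

\medskip
\begin{remark}
Any continuous solution of $G_t\Sigma_t+\Sigma_tG_t^\top=\dot\Sigma_t$,
symmetric or not, gives an exact process of the form~\eqref{eq:sol}; this is
the non-uniqueness described in~\cite{TM16}. The convergence proof uses the
symmetry of $G_t$ at one point, equation~\eqref{eq:split}, and this is what
selects the filter~\eqref{eq:sde}.
\end{remark}

\section{Comparison of the Proofs}
\label{sec:compare}

\newP{One step}
In~\cite{TM16}, the matrix $F$ from $\Sigma_t$ to $\Sigma_{t+h}$ is expanded
in $h$. This requires the smoothness of the matrix square root, the
identification of the first derivative, and a uniform bound on the second.
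The comparison method of~\cite{snap} instead expands the flow, which
requires derivatives of the velocity field and an auxiliary map. The proof
of~\eqref{eq:rate} uses neither expansion. It uses only that $T_k$ is
admissible and costs no more than one explicit competitor, and it involves
no second derivative of any quantity.

\newP{Passage to the limit}
The limit in~\cite{TM16} is taken in a Riemann sum that contains the discrete
process itself. To justify this, one must add a Gronwall or compactness
argument. In label coordinates the limit process is constant, so the one-step
errors are simply added.

\newP{Exactness}
The explicit solution~\eqref{eq:sol} gives exactness at once, and the same
formula supplies the competitor.

\section{Conclusion}

For the linear Gaussian model with non-singular prior, the optimal transport
sde follows from its explicit solution and one inequality between identically
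distributed random vectors. The same inequality yields the Gaussian optimal
map and the error bound. The argument relies on the flow being affine, and no
claim is made about nonlinear filtering.

\appendix

\subsection{The key inequality}

\begin{lemma}
Let $\eta,\eta'$ be square integrable random vectors in $\R^d$ with the same
law. Let $M$ be a matrix, not necessarily symmetric, with
$x^\top Mx\ge\alpha|x|^2$ for all $x$, where $\alpha>0$. If
\begin{equation}
\E[\eta^\top M\eta']\ge\E[\eta^\top M\eta],
\label{eq:hyp}
\end{equation}
then
\[
\|\eta'-\eta\|_2\le\alpha^{-1}\|M-M^\top\|\,\|\eta\|_2 .
\]
\label{lem:key}
\end{lemma}

\begin{proof}
Put $\delta:=\eta'-\eta$, $p:=\E[\eta^\top M\eta']$,
$r:=\E[\eta^\top M^\top\eta']$, and
$q:=\E[\eta^\top M\eta]=\E[\eta'^\top M\eta']$. Since $q\le p$,
\[
\E[\delta^\top M\delta]=2q-p-r\le p-r=\E[\eta^\top(M-M^\top)\delta].
\]
The last equality holds because $\eta^\top(M-M^\top)\eta=0$. The left side is
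at least $\alpha\|\delta\|_2^2$, and the right side is at most
$\|M-M^\top\|\,\|\eta\|_2\|\delta\|_2$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:gauss}}
\label{app:gauss}

\begin{proof}
The stated map is admissible because $F\succ0$ and $F\Sigma_XF=\Sigma_Y$.
Suppose an admissible map sends $X$ to $Y$ at no greater cost. The vectors
$\eta:=X-\hX$ and $\eta':=F^{-1}(Y-\hY)$ both have law $\NN(0,\Sigma_X)$, and
\eqref{eq:cost} gives~\eqref{eq:hyp} with $M=F$. Since $F$ is symmetric,
Lemma~\ref{lem:key} gives $\eta'=\eta$ almost surely.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:scalar} and Prop.~\ref{prop:main}}
\label{app:main}

\begin{proof}(Prop.~\ref{prop:main})
By Theorem~\ref{thm:exact}, the solution of~\eqref{eq:sde} is~\eqref{eq:sol}
and is exact. It remains to prove convergence. Since $S_0$ is independent of
$Z$, it suffices to prove~\eqref{eq:rate} for a fixed observation path, with
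expectations taken over $S_0$. By construction,
$S^n_k\sim\NN(\hX_{t_k},\Sigma_{t_k})$. By~\eqref{eq:factor}, the labels
\[
\eta_k:=\Phi_{t_k}^{-1}(S^n_k-\hX_{t_k})
\]
therefore all have the law $\NN(0,\Sigma_0)$.

The optimal map sends $S^n_k$ to $\hX_{t_{k+1}}+\Phi_{t_{k+1}}\eta_{k+1}$. The
affine map that sends it to $\hX_{t_{k+1}}+\Phi_{t_{k+1}}\eta_k$ is also
admissible. Comparing their correlations gives
\begin{equation}
\E[\eta_k^\top M\eta_{k+1}]\ge\E[\eta_k^\top M\eta_k],\quad
M:=\Phi_{t_k}^\top\Phi_{t_{k+1}} .
\label{eq:compare}
\end{equation}
Lemma~\ref{lem:key} applies with $\alpha=\rho^2/2$ when $vh\le\rho$, because
\begin{align*}
2x^\top Mx&=|\Phi_{t_k}x|^2+|\Phi_{t_{k+1}}x|^2
-|(\Phi_{t_{k+1}}-\Phi_{t_k})x|^2\\
&\ge(2\rho^2-v^2h^2)|x|^2 .
\end{align*}
To bound $M-M^\top$, use~\eqref{eq:Phi} to write
\begin{equation}
\begin{aligned}
M={}&\Phi_{t_k}^\top\Phi_{t_k}
+\int_{t_k}^{t_{k+1}}\Phi_s^\top G_s\Phi_s\ud s\\
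&+\int_{t_k}^{t_{k+1}}(\Phi_{t_k}-\Phi_s)^\top\dot\Phi_s\ud s .
\end{aligned}
\label{eq:split}
\end{equation}
The first two terms are symmetric, and the third has norm at most
$v^2h^2/2$. Hence $\|M-M^\top\|\le v^2h^2$, and the lemma yields
\[
\|\eta_{k+1}-\eta_k\|_2\le2\rho^{-2}v^2h^2\sqrt{\trace\Sigma_0}.
\]
By~\eqref{eq:sol}, $S^n_k-S_{t_k}=\Phi_{t_k}(\eta_k-\eta_0)$. Therefore
\[
\max_{0\le k\le n}|S^n_k-S_{t_k}|\le\beta\sum_{k=0}^{n-1}|\eta_{k+1}-\eta_k|,
\]
and~\eqref{eq:rate} follows from the triangle inequality and $nh=T$.

The squares of the bounds~\eqref{eq:rate} are summable in $n$, so the maximum
tends to zero almost surely. The paths of $S$ are uniformly continuous on
$[0,T]$, which gives the last assertion.
\end{proof}

\medskip
\begin{proof}(Prop.~\ref{prop:scalar})
Here $\clG(\Sigma)=a+\frac{1}{2\Sigma}-\frac12c^2\Sigma$, which
turns~\eqref{eq:sde} into~\eqref{eq:scalar}, and Prop.~\ref{prop:main}
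applies. For every $h$, the matrix $M$ in~\eqref{eq:compare} is a positive
number. Lemma~\ref{lem:key} then gives $\eta_{k+1}=\eta_k$, so that
$S^n_k=S_{t_k}$.
\end{proof}

\medskip
\begin{remark}
{\bf (Second order accuracy)}
If derivatives of $G_t$ are used, the bound~\eqref{eq:rate} improves to
$O(h^2)$. Since $\clG$ is rational, $\Phi$ is smooth on $[0,T]$. With
$\tau:=t_k+h/2$, the function
\[
w(s):=\Phi_{\tau-s}^\top\Phi_{\tau+s}-\Phi_{\tau+s}^\top\Phi_{\tau-s},
\qquad |s|\le h/2,
\]
is odd, and $w'(0)=2\Phi_\tau^\top(G_\tau-G_\tau^\top)\Phi_\tau=0$. Thus
$M-M^\top=w(h/2)=O(h^3)$ uniformly in $k$, and the rest of the proof is
unchanged. This agrees with the one-step order found in~\cite{snap} in the
periodic setting.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AG}
M.~Abdelgalil and T.~T. Georgiou.
The holonomy of optimal mass transport: The Gaussian-linear case.
arXiv:2408.14707, 2024.

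\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
{\em Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Birkh\"auser, second edition, 2008.

\bibitem{Brenier}
Y.~Brenier.
Polar factorization and monotone rearrangement of vector-valued functions.
{\em Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{Gigli}
N.~Gigli.
On H\"older continuity-in-time of the optimal transport map towards measures
along a curve.
{\em Proc. Edinburgh Math. Soc.}, 54:401--409, 2011.

\bibitem{GS}
C.~R. Givens and R.~M. Shortt.
A class of Wasserstein metrics for probability distributions.
{\em Michigan Math. J.}, 31:231--240, 1984.

\bibitem{KB}
R.~E. Kalman and R.~S. Bucy.
New results in linear filtering and prediction theory.
{\em J. Basic Eng.}, 83(1):95--108, 1961.

\bibitem{snap}
Learning near-identity transport from unlabelled particle snapshots.
Preprint, arXiv:2612.34155, 2026.

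\bibitem{Li}
R.-C. Li.
New perturbation bounds for the unitary polar factor.
{\em SIAM J. Matrix Anal. Appl.}, 16:327--332, 1995.

\bibitem{MBNW}
T.~Manole, S.~Balakrishnan, J.~Niles-Weed, and L.~Wasserman.
Plugin estimation of smooth optimal transport maps.
{\em Ann. Statist.}, 52, 2024. arXiv:2107.12364.

\bibitem{TM16}
A.~Taghvaei and P.~G. Mehta.
An optimal transport formulation of the linear feedback particle filter.
In {\em Proc. American Control Conference}, pages 3614--3619, 2016.
arXiv:1510.01948.

\bibitem{TM21}
A.~Taghvaei and P.~G. Mehta.
An optimal transport formulation of the ensemble Kalman filter.
{\em IEEE Trans. Automat. Control}, 66, 2021. arXiv:1910.02338.

\bibitem{Uhlmann}
A.~Uhlmann.
Parallel transport and ``quantum holonomy'' along density operators.
{\em Rep. Math. Phys.}, 24:229--240, 1986.

\bibitem{YMM}
T.~Yang, P.~G. Mehta, and S.~P. Meyn.
Feedback particle filter.
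{\em IEEE Trans. Automat. Control}, 58(10):2465--2480, 2013.

\end{thebibliography}
\end{document}
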